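# Parallel SGD: Can periodic averaging beat both extremes?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that several workers run SGD on a loss with many spurious optima and average their models every $K$ steps. This scheme is usually seen as a cheaper substitute for averaging at every step. We show that it can be exponentially better, even when communication is free. Let the loss lie within $A$ of an unknown $L$-smooth function $F$ on $\mathbb R^d$, and let the gradient samples carry enough Gaussian noise. With polynomially many samples, the best worst-case value of $\|\nabla F\|^2$ attainable with period $K$ is $LA(d/K+\sqrt d)$, up to one logarithmic factor. The error therefore falls as averaging becomes less frequent, until at $K\approx\sqrt d$ it meets a limit that no algorithm can beat. One-shot averaging remains at order $LAd$. On a class of problems that periodic averaging solves with $O(d^{7/2})$ gradient samples, mini-batch averaging, one-shot averaging and the best independent worker all need $e^{\Omega(\sqrt d)}$ samples, under every schedule of step sizes and batch sizes.

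## 1 Introduction

Stochastic gradient descent (SGD) is commonly parallelized by giving each of $M$ workers a copy of the model and combining the copies by averaging. In *one-shot averaging* they are combined once, at the end (Zinkevich et al., 2010). In *mini-batch averaging* they are combined after every step. Between the two lies *periodic averaging*, also called Local SGD. Zhang et al. (2016) described the choice as a trade-off in which mini-batch averaging makes the best use of each gradient and longer periods save communication. They asked how often one should average, and whether more averaging is necessarily better. Their non-convex experiments tied the answer to the presence of multiple optima, and found that periodic averaging beat even the best single worker.

Most later theory keeps this trade-off. It shows that local steps cost little (Stich, 2019), or finds polynomial gains and losses when communication is limited (Woodworth et al., 2020, 2021; Glasgow et al., 2022; Fradin et al., 2025; Patel et al., 2026). Lin et al. (2020) observed that local steps can also improve the solution, and Gu et al. (2023) proved that they strengthen a regularizing drift along a manifold of minimizers. Can periodic averaging solve, in polynomial time, problems that neither extreme can solve at all? If so, how does its power depend on the period?

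We answer both questions in a standard model of spurious optima, where the loss is an arbitrary bounded perturbation of a smooth function. Annealing and Langevin dynamics tolerate small perturbations (Belloni et al., 2015; Zhang et al., 2017). Risteski and Li (2016) and Jin et al. (2018) found the optimal tolerance, for convex problems and for second-order stationarity respectively, using purpose-built smoothing algorithms (see also Duchi et al., 2012). The idea that noise, or disagreement between replicas, smooths a loss is also known (Kleinberg et al., 2018; Biroli et al., 2020; Zhu et al., 2023). To our knowledge, earlier work gives neither a tight dependence on the averaging period in this model nor a superpolynomial separation from both extremes. Our contributions are as follows:

- We determine the error attainable with each period $K$, up to one logarithm. It improves in proportion to $1/K$, and plain periodic averaging with $K\approx\sqrt d$ is optimal among all polynomial-query algorithms.
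- We prove exponential lower bounds for averaging too often and for averaging too rarely. They allow arbitrary schedules, including large and cyclic step sizes, and hold even when the underlying function is convex.
- We show that with long enough phases, periodic averaging needs no more samples, up to a constant, than the standard SGD bound for the unperturbed problem.

## 2 Formulation

We want an *$\varepsilon$-stationary point* of $F:\mathbb R^d\to\mathbb R$, that is, a point $w$ with $\|\nabla F(w)\|\le\varepsilon$. The workers only have access to a nearby function $f$. For instance, $F$ may be a population risk and $f$ the empirical risk on a shared pool of data.

**Definition 1.** Fix a starting point $w_0$. The class $\mathcal F(L,A,G,D)$ consists of the pairs $(f,F)$ of continuously differentiable, $G$-Lipschitz functions such that $\nabla F$ is $L$-Lipschitz and
$$
\sup_w|f(w)-F(w)|\le A,\qquad F(w_0)-\inf F\le D .
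$$

There is no bound on the curvature of $f$ or on its number of local minima. We write $c$ and $C$ for positive absolute constants.

**Parallelization.** Execution consists of $R$ phases, starting from $\bar w^0=w_0$. In phase $t$, each worker $i\in[M]$ sets $w_{i0}=\bar w^{t-1}$ and runs
$$
w_{ik}=w_{i(k-1)}-\alpha\big(\nabla\tilde f(w_{i(k-1)})+\sigma\xi_{ik}\big),\qquad k\in[K].
\tag{1}
$$
The phase ends with $\bar w^{t}=\frac1M\sum_i w_{iK}$. Here $\nabla\tilde f$ is a fresh unbiased sample of $\nabla f$ with norm at most $G$, and the $\xi_{ik}\sim\mathcal N(0,I)$ are independent. The Gaussian term may belong to the problem, as in the double-well example of Zhang et al. (2016), or the workers may add it. We write $N$ for the total number of gradient samples.

### 2.1 Negative results

We begin with the two ways in which averaging can fail. In this subsection $\nabla\tilde f=\nabla f$. Schedules are fixed in advance, and their step sizes and noise levels are arbitrary positive numbers.

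**Averaging too often.** Short phases limit the attainable accuracy, however the other parameters are tuned.

**Theorem 1.** *Let $G\ge CK^2\sqrt d\,\varepsilon$ and $D\ge C\varepsilon^2/L$. Take any schedule that gives each phase a length of at most $K$ and its own number of workers, step size and noise level. There is a pair in $\mathcal F(L,A,G,D)$, with $F$ convex, for which*
$$
\mathbf P\big(\text{some }\bar w^t\text{ is }\varepsilon\text{-stationary}\big)\le 5N\exp\Big(-cd\,\min\Big\{1,\frac{LA}{K\varepsilon^2}\Big\}\Big).
$$

The reason is that all workers take the first gradient of a phase at the same point. On a thin shell around the optimum, we make this gradient cancel the pull of the other $K-1$. The average must then cross the shell by a random walk, and in high dimension a random walk almost always moves outward.

**Averaging too rarely.** Long phases do not help if there are only a few of them.

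**Theorem 2.** *Let $G\ge C^R\sqrt d\,\varepsilon$ and $D\ge C^R\varepsilon^2/L$. Take any schedule with $R$ phases of any lengths, in which each worker has its own step size and noise level at each step. Let the output $\hat w$ be any function of the iterates and of the values and gradients of $f$ at the sampled points. There is a pair in $\mathcal F(L,A,G,D)$, with $F$ convex, for which*
$$
\mathbf P\big(\hat w\text{ is }\varepsilon\text{-stationary}\big)\le 5N\exp\Big(-cd\,\min\Big\{1,\frac{LA}{C^R\varepsilon^2}\Big\}\Big).
$$

The case $R=1$ covers one-shot averaging and choosing the best worker. A batch of size $m$ only replaces $\sigma$ by $\sigma/\sqrt m$, so this case also covers mini-batch SGD with annealing, restarts from $w_0$ and iterate averaging. Both theorems are proved in Appendix A.

**A limit for every algorithm.** As a benchmark we use the hidden-direction argument of Singer and Vondrák (2015), Risteski and Li (2016) and Jin et al. (2018). Appendix B adapts it to our class.

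**Proposition 1.** *Let $G\ge2\varepsilon$ and $D\ge2\varepsilon^2/L$. For any randomized algorithm making $N$ exact queries to $(f,\nabla f)$, there is a pair in $\mathcal F(L,A,G,D)$, with $F$ convex, for which*
$$
\mathbf P\big(\text{a query or the output is }\varepsilon\text{-stationary}\big)\le 2(N+1)\exp\Big(-cd\,\min\Big\{1,\frac{LA}{\varepsilon^2}\Big\}^2\Big).
$$

### 2.2 Model for a Phase

For a function $g$, write $g_{[s]}(w)=\mathbf E\,g(w+s\xi)$ with $\xi\sim\mathcal N(0,I)$. A phase started at $x$ ends at
$$
x-\alpha K h-\frac{\alpha\sigma}{M}\sum_{i,k}\xi_{ik},\qquad\text{where}\quad h=\frac1{MK}\sum_{i=1}^M\sum_{k=0}^{K-1}\nabla\tilde f(w_{ik}).
\tag{2}
$$
When the noise dominates, the workers spread like Gaussian random walks. The phase then acts as one gradient step on
$$
\Phi=\frac1K\sum_{k=0}^{K-1}f_{[\alpha\sigma\sqrt k]}.
$$

**Lemma 1.** *We have $\|\mathbf Eh-\nabla\Phi(x)\|\le\sqrt K G^2/\sigma$ and $\mathbf E\|h-\mathbf Eh\|^2\le G^2/M$. Moreover, with $r=\alpha\sigma\sqrt K$,*
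$$
\Phi=\frac{f-F}{K}+\Psi,\qquad\text{where}\quad\|\nabla\Psi-\nabla F\|\le Lr\sqrt d+\frac{2A}{r}\ \text{ everywhere}.
$$

The proof is in Appendix C. Only a $1/K$ fraction of the perturbation escapes smoothing. This fraction may still be steep, but its amplitude is only $A/K$.

### 2.3 Periodic Averaging Analysis

Lemma 1 suggests how to tune the algorithm. The step size sets the spread $r$ of the workers, which we choose to balance the two error terms. The number of workers sets the temperature $\alpha\sigma^2/(2M)$ of the average, which we match to the remaining amplitude $A/K$.

**Theorem 3.** *Let $K\ge1$ and $P=2+d+K+G/\sqrt{LA}+D/A$. Suppose that $\sigma\ge P^{33}\sqrt{LA}$, and run (1) with*
$$
\alpha=\frac1\sigma\sqrt{\frac{A}{LK\sqrt d}},\qquad M=\Big\lceil\frac{\alpha\sigma^2K}{2A}\Big\rceil,\qquad R=\Big\lceil\frac{P}{\alpha KL}\Big\rceil .
$$
*Then $N\le2PK\sigma^2/(LA)$, and for every pair in $\mathcal F(L,A,G,D)$,*
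$$
\frac1R\sum_{t=0}^{R-1}\mathbf E\|\nabla F(\bar w^t)\|^2\le C\,LA\Big(\frac dK+\sqrt d\Big).
$$

The proof is in Appendix D. We have not optimized the exponent 33, which comes from discretizing a diffusion with no curvature bound. Together with the negative results, the theorem determines the power of each period.

**Corollary 1.** *Let $G=d^3\sqrt{LA}$, $D=dA$ and $1\le K\le d$. With $d^{O(1)}$ samples and probability at least $1/2$, averaging every $K$ steps produces an $\varepsilon$-stationary average on every pair in the class, for*
$$
\varepsilon^2=C\,LA\,(d/K+\sqrt d).
$$
*For each $p$ there is $c_p>0$ such that, for large $d$, no schedule as in Theorem 1 with $N\le d^p$ does so for*
$$
\varepsilon^2=c_p\,LA\,(d/K+\sqrt d)/\log d .
$$

*Proof.* The first claim follows from Theorem 3 and Markov's inequality. The second follows from Theorem 1 if $K\le\sqrt d$, and from Proposition 1 otherwise. ∎

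For $K=1$, this identifies the tolerance of stochastic gradient Langevin dynamics as $A\approx\varepsilon^2/(Ld)$. Periodic averaging multiplies that tolerance by $\min\{K,\sqrt d\}$.

### 2.4 Averaging with Long Phases

Once $K\ge G/\varepsilon$, the unsmoothed term in Lemma 1 is too gently sloped to trap the average. Much less noise is then needed.

**Theorem 4.** *Suppose that $LA\sqrt d\le\varepsilon^2\le\min\{G^2,LD\}$, $K\ge G/\varepsilon$ and $\sigma\ge\sqrt K G^2/\varepsilon$. Run (1) with*
$$
\alpha=\frac{\varepsilon}{L\sigma\sqrt{Kd}},\qquad M=\Big\lceil\frac{L\alpha\sigma^2d}{\varepsilon^2}\Big\rceil,\qquad R=\Big\lceil\frac{D}{\alpha K\varepsilon^2}\Big\rceil .
$$
*Then $N\le4LD\sigma^2d/\varepsilon^4$, and $\frac1R\sum_{t<R}\mathbf E\|\nabla F(\bar w^t)\|^2\le42\varepsilon^2$ for every pair in $\mathcal F(L,A,G,D)$.*

The proof is in Appendix C. The Gaussian noise has total variance $\sigma^2d$, so this is the usual sample bound for SGD run on $F$ itself (Ghadimi and Lan, 2013).

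**Corollary 2.** *Let $\varepsilon^2=100LA\sqrt d$, $G=C\sqrt d\,\varepsilon$ and $D=C\varepsilon^2/L$. Consider the task of returning an $\varepsilon$-stationary point with probability at least $1/2$ on every pair in the class.*

- *Periodic averaging succeeds with $K=O(\sqrt d)$, $\sigma=O(d^{5/4}\varepsilon)$ and $M,R=O(d^{3/2})$, and so with $N=O(d^{7/2})$.*
- *Mini-batch averaging, one-shot averaging and the best independent worker need $N\ge\frac1{10}e^{c\sqrt d}$, for every schedule and every noise level.*

*Proof.* Apply Theorem 4 with accuracy $\varepsilon/10$, return a uniformly random $\bar w^t$ with $t<R$, and use Markov's inequality. The lower bound is Theorem 2 with $R=1$. ∎

## 3 Conclusions

On losses with many spurious optima, more averaging is not necessarily better. A single SGD trajectory must use the same noise both to explore the landscape and to report its answer. Periodic averaging separates these roles, because the workers can spread widely while their average stays accurate. This improves the attainable error by a factor of $\min\{K,\sqrt d\}$, and no polynomial-query algorithm gains more than $\sqrt d$, up to logarithms.

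These are worst-case results, and we report no experiments. The upper bounds need isotropic Gaussian noise that is polynomially larger than the gradients, and we do not know whether sampling noise alone can replace it. Theorems 1 and 2 do not cover momentum or step sizes chosen from the observed gradients, and Theorem 1 keeps the step size constant within a phase. Finally, the number of phases needed is open. At the optimal accuracy, Theorem 2 requires $\Omega(\log d)$ phases, while our upper bounds use polynomially many.

## A Proof of Theorems 1 and 2

We use the spherical cap bound (Ball, 1997): for a uniform unit vector $v$, a fixed $x\neq0$ and $s\ge0$,
$$
\mathbf P(v^\top x\ge s\|x\|)\le e^{-ds^2/2}.
\tag{3}
$$
The instance has parameters $n$, $\kappa$ and $\delta\in(0,1/10]$. Theorem 1 uses $(n,\kappa)=(1,K)$ and Theorem 2 uses $(n,\kappa)=(R,1)$. We work in normalized units with $\|w_0\|=3$, and rescale at the end.

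### A.1 The instance

**The convex function.** Let $H(r)=r^2/2$ for $r\le1$ and $H(r)=r-1/2$ for $r\ge1$. Fix a smooth $\psi$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. For a unit vector $v$, put $Q_v(x)=(v^\top x)\psi(\|x\|^2)$. Its Hessian is bounded in operator norm by an absolute constant, so we can fix an absolute $b\in(0,1/4]$ with $b\|\nabla^2Q_v\|\le1/2$.

Given unit vectors $v_1,\dots,v_n$, set $r_j=(b/4)^{j-1}$, $z_1=0$ and $z_{j+1}=z_j+br_jv_j$. Write $aB_j$ for the closed ball with center $z_j$ and radius $ar_j$, and note that $2B_{j+1}\subset\frac12B_j$. Define
$$
F(x)=H(\|x\|)-\sum_{j=1}^n b\,r_j^2\,Q_{v_j}\Big(\frac{x-z_j}{r_j}\Big).
$$
The $j$-th summand vanishes outside $B_j$ and is affine on $\frac12B_j$. At each point, therefore, at most one summand has a nonzero Hessian. It follows that $F$ is convex and $\frac32$-smooth, and that it is $\frac12$-strongly convex on $B_1$. Its gradient has norm $1$ outside $B_1$, so convexity gives $\|\nabla F\|\le1$ everywhere.

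By induction, $H(\|x\|)$ minus the first $j$ summands has gradient $x-z_{j+1}$ on $\frac12B_j$. In particular, $z_{n+1}$ minimizes $F$. We record three facts.

- **(F1)** On $2B_j\setminus B_j$, we have $\nabla F(x)=H'(\|x-z_j\|)\,(x-z_j)/\|x-z_j\|$.
- **(F2)** If $\|\nabla F(x)\|\le r_{n+1}$, then $x\in2B_{n+1}$. This follows from strong convexity on $B_1$.
- **(F3)** For fixed $x,v_1,\dots,v_{j-1}$ and uniform $v_j$, we have $\mathbf P(x\in2B_{j+1})\le e^{-3d/8}$. Indeed, this event implies $v_j^\top(x-z_j)\ge\frac{\sqrt3}2\|x-z_j\|>0$, and (3) applies.

**The shells.** Let $\omega$ equal $1$ on $[1+\delta,1+4\delta]$, vanish outside $(1,1+5\delta)$, and interpolate linearly in between. Put
$$
f_0(x)=F(x)-\kappa\sum_{j=1}^n\int_0^{\|x-z_j\|}H'(r)\,\omega(r/r_j)\,dr .
$$
The $j$-th integral is at most $6\delta r_j^2$, so $|f_0-F|\le7\kappa\delta$. By (F1), $\|\nabla f_0\|\le\kappa$.

**The ripple.** A long step could jump over a shell. To prevent this, let $\Gamma=8\kappa^2\sqrt d$, draw $U$ uniformly from $[0,2\pi)^d$, and put
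$$
f(x)=f_0(x)+\frac{\lambda\Gamma}{\sqrt d}\sum_{m=1}^d\sin(x_m/\lambda+U_m).
$$
For all small $\lambda>0$, we have $|f-F|\le8\kappa\delta$ and $\|\nabla f\|\le9\kappa^2\sqrt d$.

### A.2 A fine ripple acts as noise

Kong and Tao (2020) observed that fine oscillations can behave like gradient noise. We need the following form of this effect.

List the averages, and the other worker iterates at which a gradient is sampled, as $y_1=w_0,y_2,\dots$ in order of computation. Each average is listed once. With $\Theta_l=y_l/\lambda+U \bmod 2\pi$ and the cosine taken coordinatewise,
$$
\nabla f(y_l)=\nabla f_0(y_l)+\Gamma d^{-1/2}\cos\Theta_l .
$$
The *ideal process* is the same recursion with the $\Theta_l$ replaced by independent uniform elements of $[0,2\pi)^d$. All workers share one $\Theta_l$ at the start of a phase, so averaging does not reduce this part of the noise.

**Lemma 2.** *Fix the schedule and $v_1,\dots,v_n$. As $\lambda\to0$, the finite sequence $(y_l,\Theta_l)$ converges in law to that of the ideal process.*

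*Proof.* We use induction on $l$. The variable $\Theta_1$ is exactly uniform. For $l\ge2$, we can write $y_l=m_l+s_l\zeta_l$. Here $m_l$ is a continuous function of the earlier pairs that does not depend on $\lambda$, the constant $s_l$ is positive, and $\zeta_l\sim\mathcal N(0,I)$ is independent of $U$ and the earlier pairs. For an average, $\zeta_l$ comes from the workers' last steps.

Let $\Xi$ be a bounded continuous function of the earlier pairs, and let $a\in\mathbb R^d$ and $p\in\mathbb Z^d$. Consider
$$
\mathbf E\big[\Xi\exp(\mathrm i\,a^\top y_l+\mathrm i\,p^\top\Theta_l)\big].
$$
If $p\ne0$, integrating over $\zeta_l$ bounds its modulus by $\|\Xi\|_\infty e^{-s_l^2\|a+p/\lambda\|^2/2}$. This tends to the ideal value $0$. If $p=0$, it equals $e^{-s_l^2\|a\|^2/2}\,\mathbf E[\Xi e^{\mathrm i a^\top m_l}]$, which tends to the ideal value by the induction hypothesis. Hence the joint characteristic functions converge. ∎

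### A.3 The average does not cross a shell

**Lemma 3.** *Start the ideal process outside $2B_j$, where $j\le n$. Use a schedule as in Theorem 1, with phases of length at most $\kappa$ and $N$ samples in total. The probability that some average lies in $B_j$ is at most $3Ne^{-\delta d/24}$.*

*Proof.* We may assume $\delta\ge1/d$, since otherwise the bound exceeds $1$. After translating, and dividing lengths and step sizes by $r_j$, we may take $B_j$ to be the unit ball. Call $\{1+\delta\le\|x\|\le1+4\delta\}$ the shell.

*Step 1: increments are nearly tangential.* Consider a phase with starting point $x$ and step size $\alpha$. Let $y$ be a later sampled point of that phase, or its final average. Write $y-x=V+S$, where $V$ collects the $\nabla f_0$ terms and $S$ collects the Gaussian and ripple terms.

The vector $S$ is independent of the history that produced $x$, and its coordinates are i.i.d. and symmetric. Put $q^2=\mathbf E\|S\|^2$. The ripple at $x$ enters $S$ with weight $\alpha$, so $q^2\ge\alpha^2\Gamma^2/2$. Hence
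$$
\|V\|\le\alpha\kappa^2\le\frac{q}{5\sqrt d}\le\frac{\sqrt\delta\,q}{5}.
$$

A centered Gaussian and the cosine of a uniform angle both satisfy
$$
\mathbf Ee^{sX}\le e^{s^2\mathbf EX^2/2}\qquad\text{and}\qquad\mathbf EX^4\le3(\mathbf EX^2)^2 .
$$
Both properties pass to independent linear combinations, and so to each coordinate $S_m$. The second gives $\mathbf Ee^{-sS_m^2}\le\exp(-sq^2/d+3s^2q^4/(2d^2))$ for $s\ge0$. Chernoff bounds, the first with $s=d/(6q^2)$, now yield
$$
\mathbf P\big(\|S\|^2<q^2/2\big)\le e^{-d/24},\qquad
\mathbf P\big(x^\top S<-0.3\sqrt\delta\,q\|x\|\big)\le e^{-\delta d/24}.
$$
There are at most $N$ pairs $(x,y)$. Outside an event of probability $2Ne^{-\delta d/24}$, all of them satisfy
$$
\|y-x\|\ge q/2,\qquad x^\top(y-x)\ge-\sqrt\delta\,\|x\|\,\|y-x\|.
\tag{4}
$$
Since $\delta\le1/10$, condition (4) has two consequences.

- **(a)** We have $\|y\|^2\ge(1-\delta)\|x\|^2$. In particular, $\|x\|>1+4\delta$ implies $\|y\|\ge1+3\delta$.
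- **(b)** If $x$ is in the shell and $\|y\|\le1+5\delta$, then $\|y-x\|\le3$. Thus $x^\top y\ge\|x\|(\|x\|-3\sqrt\delta)\ge0$.

*Step 2: the drift in the shell is not inward.* Suppose that (4) holds throughout, that $x$ is in the shell, and that $y$ is the next average. We claim $x^\top V\ge0$. If $\kappa=1$, then $\nabla f_0(x)=0$ and so $V=0$.

If $\kappa>1$, then $n=1$ and $x^\top\nabla f_0(x)=-(\kappa-1)\|x\|$. By (b), each later sampled point $w$ of the phase satisfies
$$
x^\top\nabla f_0(w)=x^\top\nabla F(w)-\kappa\,\omega(\|w\|)\frac{x^\top w}{\|w\|}\le\|x\|.
$$
Each worker has at most $\kappa-1$ such points, which proves the claim. Using (4), we obtain
$$
\|y\|^2-\|x\|^2\ge2x^\top S+q^2/4.
\tag{5}
$$

*Step 3: crossing is unlikely.* For the phase started at $\bar w^t$, let $Z_t$ be the right side of (5) if $\bar w^t$ is in the shell, and let $Z_t=0$ otherwise. In the shell $\|x\|^2\le2$, so
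$$
\mathbf E\big[e^{-dZ_t/16}\mid\text{past}\big]\le\exp\Big(\frac{4q^2}{d}\Big(\frac d{16}\Big)^2-\frac{dq^2}{64}\Big)=1 .
$$
Apply Ville's inequality from each starting index. With probability at least $1-Ne^{-\delta d/4}$, every sum of consecutive $Z_t$ exceeds $-4\delta$.

Suppose that this event and (4) both hold, and that some average has norm below $1+\delta$. Let $\bar w^t$ be the first such average, and let $s<t$ be the last index with $\|\bar w^s\|>1+4\delta$. By (a), $\|\bar w^{s+1}\|\ge1+3\delta$. The points $\bar w^{s+1},\dots,\bar w^{t-1}$ lie in the shell, so (5) gives
$$
Z_{s+1}+\dots+Z_{t-1}\le(1+\delta)^2-(1+3\delta)^2\le-4\delta .
$$
This is a contradiction. ∎

### A.4 Completing the proofs

**Theorem 1.** Fix any $v_1$. By (F2), all $r_2$-stationary points lie in $B_1$. The event that some average lies in $B_1$ is closed. By Lemmas 2 and 3, it has probability at most $5Ne^{-\delta d/24}$ for small $\lambda$. This probability is an average over $U$, so the same bound holds for some fixed $U$.

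**Theorem 2.** Draw $v_1,\dots,v_R$ independently and uniformly. Define $f^j$ from $f_0$ by deleting the terms $Q_{v_j},\dots,Q_{v_R}$ and replacing the shell integrals of index greater than $j$ by their values at infinity. Then $f^j=f_0$ outside $B_j$, and $f^j$ depends only on $v_1,\dots,v_{j-1}$.

Consider first the ideal process. Suppose that phase $j$ starts outside $2B_j$ and that all earlier sampled points lie outside $B_j$. This holds for $j=1$. Taken alone, each worker in phase $j$ follows an ideal process with one worker and phases of length one. By Lemma 3, all sampled points of the phase avoid $B_j$ except with probability $3N_je^{-\delta d/24}$, where $N_j$ is the number of samples in the phase.

When they do, $\bar w^j$ equals the average obtained by running on $f^j$ with the same noise. That average is independent of $v_j$, so by (F3) it lies in $2B_{j+1}$ with probability at most $e^{-3d/8}$. Induction and a union bound give
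$$
\mathbf P(\text{some sampled point lies in }B_R)\le3Ne^{-\delta d/24}+(R-1)e^{-3d/8}.
$$
By Lemma 2, and the reverse Fatou lemma over $v_1,\dots,v_R$, this bound also holds for the true process up to a term that vanishes as $\lambda\to0$.

If no sampled point lies in $B_R$, the output equals the output obtained on $f^R$ plus the ripple. The latter is independent of $v_R$. By (F2) and (F3), it is $r_{R+1}$-stationary with probability at most $e^{-3d/8}$. Since $R\le N$, the total success probability is at most $5Ne^{-\delta d/24}$ for small $\lambda$. The same bound then holds for some fixed $U,v_1,\dots,v_R$.

**Rescaling.** Put
$$
\theta=(4/b)^n\varepsilon,\qquad \ell=\frac{3\theta}{2L},\qquad \delta=\min\Big\{\frac1{10},\frac{A}{8\kappa\theta\ell}\Big\}.
$$
Replace $f$ and $F$ by $\theta\ell f(\cdot/\ell)$ and $\theta\ell F(\cdot/\ell)$, translated so that the starting point is the given one. This only rescales the schedule, and it turns $r_{n+1}$-stationarity into $\varepsilon$-stationarity. The new pair lies in $\mathcal F(L,A,9\kappa^2\sqrt d\,\theta,4\theta\ell)$. Substituting $(n,\kappa)=(1,K)$ and $(n,\kappa)=(R,1)$ gives the two theorems. ∎

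## B Proof of Proposition 1

Take $w_0=0$ and $a=\frac14\min\{1,LA/\varepsilon^2\}$. For a unit vector $v$, let
$$
F_v(x)=\sqrt{1+\|x-v\|^2},\qquad F_0(x)=\sqrt{2+\|x\|^2}.
$$
The function $F_v$ is convex, $1$-smooth and $1$-Lipschitz, and $|F_v-F_0|\le2|v^\top x|/F_0$. Choose a $C^1$ function $\chi$ that vanishes on $[-a/2,a/2]$ and satisfies $0\le\chi'\le1$ and $|\chi(s)-s|\le a$. Then $f_v=F_0+\chi(F_v-F_0)$ is $1$-Lipschitz and lies within $a$ of $F_v$.

Suppose that $|v^\top x|\le a\|x\|/4$. Then $f_v=F_0$ near $x$. Also $\|x-v\|^2\ge1-a^2/16$, so $\|\nabla F_v(x)\|>1/2$.

Run the algorithm on $F_0$, and draw $v$ uniformly and independently. By (3), the $N$ queries and the output all satisfy the condition above, except with probability $2(N+1)e^{-da^2/32}$. When they do, the run on $f_v$ is identical and none of these points is $\frac12$-stationary. Some fixed $v$ achieves the same bound. Rescale as in Appendix A.4, with $\theta=2\varepsilon$ and $\ell=\theta/L$. ∎

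## C Proof of Lemma 1 and Theorem 4

For a bounded function $g$, we have $\nabla g_{[s]}(x)=\mathbf E[g(x+s\xi)\xi]/s$. Taking inner products with unit vectors gives
$$
\|\nabla g_{[s]}\|\le\|g\|_\infty/s .
\tag{6}
$$

**Lemma 1.** Given the past, a worker's step is a mixture of Gaussians with covariance $\alpha^2\sigma^2I$ and means of norm at most $\alpha G$. By convexity and the chain rule, the KL divergence of its path from the driftless Gaussian walk is at most $KG^2/(2\sigma^2)$. Pinsker's inequality puts the law of $w_{ik}$ within total variation $\sqrt KG/(2\sigma)$ of $\mathcal N(x,k\alpha^2\sigma^2I)$. Since $\|\nabla f\|\le G$ and the samples are unbiased, the bound on $\mathbf Eh$ follows. The variance bound holds because $h$ is an average of $M$ independent vectors of norm at most $G$.

Put $s_k=r\sqrt{k/K}$. Then
$$
\Psi=\frac1K\sum_{k=0}^{K-1}F_{[s_k]}+\frac1K\sum_{k=1}^{K-1}(f-F)_{[s_k]}.
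$$
By smoothness, the gradient of the first term is within $Lr\sqrt d$ of $\nabla F$. By (6), the gradient of the second has norm at most $\frac{A}{r\sqrt K}\sum_{k=1}^{K-1}k^{-1/2}\le2A/r$. ∎

**Theorem 4.** Here $r=\varepsilon/(L\sqrt d)$, so Lemma 1 gives
$$
\|\mathbf Eh-\nabla F(x)\|\le\frac{\sqrt KG^2}{\sigma}+\frac{2G}{K}+Lr\sqrt d+\frac{2A}{r}\le6\varepsilon .
$$
Let $\eta=\alpha K$, so that $L\eta\le\varepsilon^2/G^2\le1$. By (2) and smoothness, the next average $x'$ satisfies
$$
\begin{aligned}
\mathbf EF(x')&\le F(x)-\eta\,\nabla F(x)^\top\mathbf Eh+\eta\Big(L\eta G^2+\frac{L\alpha\sigma^2d}{M}\Big)\\
&\le F(x)-\frac\eta2\|\nabla F(x)\|^2+20\eta\varepsilon^2 .
\end{aligned}
$$
Summing over the phases bounds the mean squared gradient by $2D/(\eta R)+40\varepsilon^2\le42\varepsilon^2$. The quantities rounded up in $M$ and $R$ are both at least $1$, so $MKR\le4LD\sigma^2d/\varepsilon^4$. ∎

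## D Proof of Theorem 3

Rescale lengths by $\sqrt{A/L}$ and function values by $A$, so that $L=A=1$. Put
$$
\eta=\alpha K,\qquad\tau=\frac{\alpha\sigma^2}{2M},\qquad T=R\eta,\qquad\gamma=\frac1T,\qquad\varphi=\|\nabla F\|^2 .
$$
The parameter choices give
$$
\eta\le P^{-32},\qquad M\ge\frac{\sigma}{2P},\qquad\frac1{2K}\le\tau\le\frac1K,\qquad P\le T\le2P .
$$
We also have $\|\nabla\Phi\|\le P$ and $0\le\varphi\le P^2$, and $\varphi$ is $2P$-Lipschitz. Lemma 1 with $r=d^{-1/4}$ gives $\|\nabla\Psi-\nabla F\|\le3d^{1/4}$.

### D.1 From averages to an Euler scheme

Let $W$ be a standard Brownian motion and let $\underline s=\eta\lfloor s/\eta\rfloor$. Define
$$
dY_s=-\nabla\Phi(Y_{\underline s})\,ds+\sqrt{2\tau}\,dW_s,\qquad Y_0=w_0 .
$$
The Gaussian term in (2) has covariance $2\tau\eta I$. One step of the chain $(Y_{t\eta})$ is therefore (2) with $h$ replaced by $\nabla\Phi(x)$.

The last local steps contribute Gaussian noise of covariance $(2\tau\eta/K)I$, independent of $h$ and of all other randomness in the phase. Condition on that other randomness and use convexity of the KL divergence. The divergence between the two one-step laws is at most
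$$
\frac{\eta K}{4\tau}\,\mathbf E\|h-\nabla\Phi(x)\|^2\le\frac{\eta K}{4\tau}\Big(\frac{G^2}M+\frac{KG^4}{\sigma^2}\Big).
$$
Over $R$ phases this sums to at most $3P^6/\sigma$. By Pinsker's inequality, for all $t\le R$,
$$
|\mathbf E\varphi(\bar w^t)-\mathbf E\varphi(Y_{t\eta})|\le CP^5/\sqrt\sigma\le C .
$$
It remains to bound $\frac1R\sum_{t<R}\mathbf E\varphi(Y_{t\eta})$.

For this we may assume that all derivatives of $f$ and $F$ of order at least one exist and are bounded. To see why, replace the pair by $(f_{[\rho]},F_{[\rho]})$. For small $\rho$, this preserves $L$, $A$ and $G$, and increases the initial gap by at most $1$. As $\rho\to0$, the gradients converge locally uniformly, so the points $Y_{t\eta}$ converge almost surely. The bounds below do not depend on $\rho$, and they pass to the limit by bounded convergence.

### D.2 A test function

Let $dX_s=-\nabla\Phi(X_s)\,ds+\sqrt{2\tau}\,dW_s$, and define
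$$
u(x)=\int_0^\infty\gamma e^{-\gamma s}\,\mathbf E[\varphi(X_s)\mid X_0=x]\,ds\in[0,P^2].
$$
The equation
$$
\tau\Delta u-\nabla\Phi^\top\nabla u=\gamma(u-\varphi)
\tag{7}
$$
has bounded Lipschitz coefficients and data, and $\gamma>0$. It therefore has a bounded $C^2$ solution with bounded first and second derivatives (Krylov, 1996, Chapter 4). Itô's formula identifies that solution with $u$.

We need bounds on $u$ that do not involve the curvature of $f$. From $\partial_su_{[s]}=s(\Delta u)_{[s]}$ and (6),
$$
\|\nabla u-\nabla u_{[s]}\|\le s\|\Delta u\|_\infty,\qquad\|\nabla u_{[s]}\|\le\frac{P^2}s,\qquad\|\nabla^2u_{[s]}\|\le\frac{\|\nabla u\|_\infty}s .
$$
Equation (7) gives $\|\Delta u\|_\infty\le2P^2(\|\nabla u\|_\infty+1)$. Taking $s=1/(4P^2)$ in the first two bounds yields
$$
\|\nabla u\|_\infty\le9P^4,\qquad\|\Delta u\|_\infty\le20P^6 .
\tag{8}
$$
The first and third bounds give $\|\nabla u(x)-\nabla u(y)\|\le40P^6s+9P^4\|x-y\|/s$ for every $s>0$. Optimizing over $s$,
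$$
\|\nabla u(x)-\nabla u(y)\|\le CP^5\|x-y\|^{1/2}.
\tag{9}
$$

### D.3 The diffusion finds small gradients

We claim that
$$
u(w_0)\le C\,(d/K+\sqrt d).
\tag{10}
$$
The diffusion need not mix in polynomial time. We instead control its time-averaged Fisher information, as Balasubramanian et al. (2022) do, and remove the bounded part of $\Phi$ by a reweighting in the style of Holley and Stroock (1987).

Start from $X_0\sim\mathcal N(w_0,P^{-10}I)$. By (8), $|u(w_0)-\mathbf Eu(X_0)|\le C$. Let $p_s$ be the density of $X_s$, and put
$$
J_s=\nabla\Phi+\tau\nabla\log p_s,\qquad I_s=\int\|J_s\|^2p_s,\qquad\mathcal E_s=\int(\Phi+\tau\log p_s)\,p_s .
$$
For a potential with bounded Hessian and a Gaussian initial law, the energy dissipation identity states that $\int_0^sI_{s'}\,ds'=\mathcal E_0-\mathcal E_s$ (Ambrosio et al., 2008, Chapter 11).

We bound the right side. Since $\inf\Phi\ge\inf F-1$ and $\Phi(w_0)\le F(w_0)+1+\sqrt d/2$, we have $\mathbf E\Phi(X_0)-\inf\Phi\le CP$. Also,
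$$
\mathbf E\|X_s-w_0\|^2\le3\,(dP^{-10}+P^2s^2+2ds).
$$
Gaussians maximize entropy for a given second moment, so
$$
\mathcal E_0-\mathcal E_s\le CP+\frac{\tau d}2\log\big(3P^{12}(1+s)^2\big).
$$
Integrate this against $\gamma^2e^{-\gamma s}\,ds$. Jensen's inequality and $P\le T\le2P$ give
$$
\int_0^\infty\gamma e^{-\gamma s}I_s\,ds\le C\,(1+d/K).
\tag{11}
$$

Now fix $s$ with $I_s<\infty$, and let $\tilde p=p_s\exp\big((f-F)/(K\tau)\big)$. Then $e^{-2}p_s\le\tilde p\le e^2p_s$. The decomposition in Lemma 1 gives $J_s=\nabla\Psi+\tau\nabla\log\tilde p$. The function $\nabla\tilde p$ is integrable, so we may integrate by parts:
$$
\int\nabla F^\top\nabla\Psi\;\tilde p=\int\big(\nabla F^\top J_s+\tau\Delta F\big)\,\tilde p .
$$
We bound each term pointwise:
$$
\nabla F^\top\nabla\Psi\ge\tfrac34\varphi-9\sqrt d,\qquad\nabla F^\top J_s\le\tfrac14\varphi+\|J_s\|^2,\qquad\tau\Delta F\le d/K .
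$$
Substituting these bounds and changing back from $\tilde p$ to $p_s$, we obtain
$$
\mathbf E\varphi(X_s)\le2e^4\big(I_s+9\sqrt d+d/K\big).
$$
Together with (11), this proves (10).

### D.4 From the diffusion to the Euler scheme

The drift has no useful modulus of continuity, so we use the regularity of the law of $Y$ instead. This is a familiar approach for measurable drifts (see Bencheikh and Jourdain, 2022). We give the argument because we need polynomial constants.

Itô's formula and (7) give
$$
\int_0^\infty\gamma e^{-\gamma s}\,\mathbf E\varphi(Y_s)\,ds=u(w_0)+\int_0^\infty e^{-\gamma s}\,\mathrm{err}(s)\,ds,
\tag{12}
$$
where $\mathrm{err}(s)=\mathbf E[(\nabla\Phi(Y_s)-\nabla\Phi(Y_{\underline s}))^\top\nabla u(Y_s)]$. With $\beta=\nabla\Phi^\top\nabla u$, we split this as
$$
\mathrm{err}(s)=\mathbf E\big[\beta(Y_s)-\beta(Y_{\underline s})\big]+\mathbf E\big[\nabla\Phi(Y_{\underline s})^\top\big(\nabla u(Y_{\underline s})-\nabla u(Y_s)\big)\big].
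$$
Since $\mathbf E\|Y_s-Y_{\underline s}\|\le CP\sqrt\eta$, inequality (9) bounds the second term by $CP^7\eta^{1/4}$.

For the first term, let $m=\eta\lceil\eta^{-1/2}\rceil\in[\sqrt\eta,2\sqrt\eta]$ and suppose that $s\ge m$. Condition on $Y_{\underline s-m}=y$. By Girsanov's theorem and Pinsker's inequality, the laws of $Y_{\underline s}$ and $Y_s$ are within total variation $P\sqrt{(m+\eta)/(8\tau)}\le CP^2\eta^{1/4}$ of
$$
\mathcal N(y,2\tau mI)\qquad\text{and}\qquad\mathcal N\big(y,2\tau(m+s-\underline s)I\big),
$$
respectively. These two Gaussians are within total variation $\sqrt d\,\eta/m\le\sqrt{d\eta}$ of each other. Since $|\beta|\le9P^5$, the first term is also at most $CP^7\eta^{1/4}$. For $s<m$, we use the direct bound $|\mathrm{err}(s)|\le18P^5$.

The last integral in (12) is therefore at most $CP^8\eta^{1/4}\le C$. Combining this with (10), and using that $\varphi$ is nonnegative and $2P$-Lipschitz,
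$$
\begin{aligned}
\frac1R\sum_{t<R}\mathbf E\varphi(Y_{t\eta})&=\frac1T\int_0^T\mathbf E\varphi(Y_{\underline s})\,ds\\
&\le e\int_0^\infty\gamma e^{-\gamma s}\,\mathbf E\varphi(Y_s)\,ds+CP^2\sqrt\eta\;\le\; C\Big(\frac dK+\sqrt d\Big).
\end{aligned}
$$
By Appendix D.1, the same bound holds for the averages $\bar w^t$. Finally, $M\le\alpha\sigma^2K$ and $R\le2P/(\alpha K)$, so $N=MKR\le2PK\sigma^2$. Undoing the rescaling proves the theorem. ∎
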